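# Exact Conditions and Limit Laws for Divergence based Estimation of the Tail Index

Claude

*Autonomous unpublished manuscript*

**Abstract.** Classical estimators of the tail index are easily upset by outliers. Ghosh (2017) proposed a robust estimator for all three types of tail, which minimizes the density power divergence with tuning parameter $\alpha$ in an exponential regression model for the $k$ largest observations. He proved asymptotic normality assuming that this approximate model is exact, and left open the case of samples from a domain of attraction. This paper settles that case for every $\alpha>0$ and every real tail index $\gamma$. The usual second order condition does not even guarantee consistency. We introduce a measure of roughness of the quantile function and show that its size gives necessary and sufficient conditions for consistency and for the limit law. There are five regimes, with transitions at $\alpha\gamma=-1/2$ and $\alpha\gamma=-1$ and rates ranging from $\sqrt k$ to $\log k$. The roughness condition holds for all eventually monotone densities. The limiting variance differs from that of the regression model, even for exponential data.

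**Keywords:** Extreme value theory · Robust methods · Exponential regression model · Density power divergence · Spacings

## 1 Introduction

Decisions in insurance, hydrology and finance often rest on the few largest values in a sample. Suppose that $X_1,\dots,X_n$ are independent with distribution function $F$, and that their normalized maximum has a non-degenerate limit. The shape $\gamma$ of this limit is the tail index. The tail is of Pareto, Gumbel or Weibull type according as $\gamma>0$, $\gamma=0$ or $\gamma<0$.

The estimator of Hill (1975) needs $\gamma>0$. Matthys and Beirlant (2003) covered all three types by maximum likelihood in an exponential regression model (ERM) for log-ratios of spacings, and proved asymptotic normality of their estimator. Neither method is robust.

Many robust alternatives use the density power divergence of Basu et al. (1998). Juárez and Schucany (2004) applied it to generalized Pareto samples. Kim and Lee (2008), Dierckx et al. (2013) and Mancer et al. (2025) applied it to relative excesses and obtained limit theorems for $\gamma>0$. Ghosh (2017) applied it to the ERM of Matthys and Beirlant, which gives a location and scale invariant minimum density power divergence estimator (MDPDE) of any real $\gamma$. Minkah et al. (2021) developed a related estimator for Pareto type tails.

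Theorem 1 of Ghosh (2017) treats the log-ratios as independent exponential variables. Using Ghosh and Basu (2013), it gives a sequence of asymptotically normal roots of the estimating equation, provided a variance integral is finite. Ghosh asks for a version under the usual conditions of extreme value theory. To our knowledge none has appeared.

The present paper gives such a version, with three further improvements.

1. The conditions are necessary as well as sufficient. They involve a deterministic roughness $D_n$, defined for every $F$. For $\alpha\gamma>-1/2$, consistent roots exist exactly when $D_n=o(k)$, and the normal limit holds exactly when $D_n=o(\sqrt k)$.
2. All pairs $(\alpha,\gamma)$ are covered, including those for which the variance integral diverges.
3. The limit laws hold for the global minimizer of the divergence, which is the estimator actually proposed.

The difficulty is that the estimating function is non-linear in the individual spacings. Such statistics are known to depend on the local behaviour of the density (Pyke, 1965), and to react quadratically to its smooth perturbations (Sethuraman and Rao, 1970). Our main tool is an identity showing that arbitrary irregularities, including atoms and gaps, move the estimating function in one direction only. They therefore cannot cancel.

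Section 2 describes the model and the estimator, and Section 3 contains the main theorems. Section 4 gives sufficient conditions and counterexamples. Section 5 discusses the tuning parameters and Section 6 concludes. The longer calculations are in the appendices.

## 2 The Exponential Regression Model and the Minimum Density Power Divergence Estimator

### 2.1 Model Conditions

Let $Q(t)=\inf\{x:F(x)\ge1-1/t\}$ and $h_\gamma(x)=\int_1^xs^{\gamma-1}ds$. We use the standard first and second order conditions.

**(C1)** We have $k=k_n\to\infty$ and $k/n\to0$. For some positive measurable $a$ and all $x>0$, $\{Q(tx)-Q(t)\}/a(t)\to h_\gamma(x)$ as $t\to\infty$.

**(C2)** In addition to (C1), for some $\rho\le0$,
$$\frac{Q(tx)-Q(t)}{a(t)}=h_\gamma(x)+A(t)\{\Psi(x)+o(1)\},\qquad \Psi(x)=\int_1^xs^{\gamma-1}h_\rho(s)\,ds,$$
where $A(t)\to0$, and $A$ is eventually of one sign or identically zero. The sequence $k$ is non-decreasing, and $\sqrt k\,A(n/k)\to A_0\in\mathbb R$.

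We need the following facts (de Haan and Ferreira, 2006, Section 2.3 and Appendix B). Both relations hold locally uniformly in $x$. The function $|A|$ is regularly varying unless it vanishes. The function $L(t)=t^{-\gamma}a(t)$ is slowly varying, so for every $\delta>0$ it obeys Potter's bound $L(tx)/L(t)\le Cx^\delta$ for $x\ge1/2$ and large $t$.

Throughout, $\alpha>0$ is fixed, $c$ and $C$ are positive constants not depending on $n$, and
$$m=k+1,\qquad u_j=j/m,\qquad \beta=-\alpha\gamma .$$

### 2.2 Estimating Equation

With $X_{(1)}\le\dots\le X_{(n)}$ the order statistics, put
$$Y_j=j\log\frac{X_{(n-j+1)}-X_{(n-k)}}{X_{(n-j)}-X_{(n-k)}},\qquad j=1,\dots,k-1,$$
and set $Y_j=0$ if the denominator vanishes. Unmarked sums run over these $j$. For $g\in\mathbb R$ and $0<u<1$ define
$$\lambda_g(u)=\int_u^1s^{g-1}ds,\qquad \ell_g=-\partial_g\log\lambda_g,\qquad w_g=\lambda_g^\alpha\ell_g .$$
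The ERM approximates $Y_j$ by an exponential variable with rate $\lambda_\gamma(u_j)$. The MDPDE $\hat\gamma$ is a measurable minimizer over $\mathbb R$ of
$$H(g)=\sum\lambda_g(u_j)^\alpha\,q\big(\lambda_g(u_j)Y_j\big),\qquad q(z)=\frac1{1+\alpha}-\frac{1+\alpha}{\alpha}e^{-\alpha z}.$$
It exists when $Y_1>0$, because then $H(g)\to\infty$ as $g\to-\infty$, while $H(g)\to0$ from below as $g\to\infty$. It solves
$$S(g):=\sum w_g(u_j)\,\psi\big(\lambda_g(u_j)Y_j\big)=0,\qquad \psi(z)=\frac{\alpha}{(1+\alpha)^2}+(z-1)e^{-\alpha z}.\tag{1}$$
A *sequence of roots* means statistics based on the $Y_j$ that solve (1) with probability tending to one.

Let $\xi$ be standard exponential and $\phi(z)=z\psi'(z)$. Then $E\psi(\xi)=0$, and
$$B:=E\phi(\xi)=E\{(\xi-1)\psi(\xi)\}=\frac{1+\alpha^2}{(1+\alpha)^3},\qquad K:=E\psi(\xi)^2=\frac{1+4\alpha^2}{(1+2\alpha)^3}-\frac{\alpha^2}{(1+\alpha)^4}.$$

We drop the subscript $g$ when $g=\gamma$, and set $w(u)=0$ for $u\ge1$. Let $\kappa(u)=1/h_\gamma(1/u)=u^\gamma/\lambda(u)$ and $x=\log(1/u)$. The number $\ell_g(u)$ is the mean of the density proportional to $e^{-gy}$ on $[0,x]$. Hence $0<\ell_g<x$, and $\ell_g\ge x/2$ for $g\le0$. The functions $\lambda_g$, $\ell_g$ and $w_g$ decrease in $u$. From $-uw'/w=\kappa\{\alpha+(x-\ell)/\ell\}$ we get
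$$\kappa\le\frac C{1-u},\qquad |uw'|\le\frac{Cw}{1-u}\le C(1+w),\qquad w\sim\tfrac12(1-u)^{1+\alpha}\quad(u\to1).\tag{2}$$
As $u\to0$, we have $w=O(x^{1+\alpha})$ if $\gamma\ge0$, and
$$\lambda\sim u^\gamma/|\gamma|,\qquad \ell=x+O(1),\qquad \kappa\to|\gamma|\qquad\text{if }\gamma<0.\tag{3}$$

Write $w_j=w(u_j)$, $\kappa_j=\kappa(u_j)$, $p_j=\lambda(u_j)^\alpha$, $x_j=\log(1/u_j)$ and $Z_j=\lambda(u_j)Y_j$. Then
$$H(g)=\sum p_jR_j^\alpha q(R_jZ_j),\qquad R_j=R_j(g)=\exp\Big\{-\int_\gamma^g\ell_s(u_j)\,ds\Big\}.\tag{4}$$
The sequence $R_j$ is decreasing and at least $1$ if $g<\gamma$. It is increasing and at most $1$ if $g>\gamma$. Up to sign, the $g$-derivatives of $\log\lambda_g$ are cumulants of a law on $[0,x]$, so
$$|S^{(i)}(g)|\le C\sum p_jx_j^{i+1}e^{\alpha|g-\gamma|x_j},\qquad i=1,2.\tag{5}$$

Finally, let $\bar q(R)=Eq(R\xi)$ and $d(R)=R^\alpha\bar q(R)-\bar q(1)$. This is the divergence between the exponential laws of rates $1$ and $R$. It is positive for $R\ne1$, $d(0+)>0$, and $d(R)\sim R^\alpha/(1+\alpha)$ as $R\to\infty$.

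## 3 Asymptotic Properties of the Estimator

### 3.1 A Measure of Roughness

For $0<t<n$ define
$$G(t)=\frac{Q(n/t)-Q(n/m)}{a(n/m)},\qquad \mu_n(dt)=-m^{-\gamma}t^{1+\gamma}\,dG(t).$$
For a generalized Pareto law with its natural $a$, we have $G(t)=h_\gamma(m/t)$, and $\mu_n$ is Lebesgue measure. The $j$th largest observation corresponds to $t\approx j$, so one spacing corresponds to an interval of length about one. With $\chi(y)=\min(|y|,y^2)$, the *roughness* is
$$D_n=\int_1^m w(t/m)\int_0^1\chi\big(\mu_n(t,t+y]-y\big)\,dy\,dt .$$
We compare it with $s_n=(\sum w_j^2)^{1/2}$. This is of order $\sqrt k$, $\sqrt{k\log^3k}$ or $k^\beta\log k$ according as $\beta<1/2$, $\beta=1/2$ or $\beta>1/2$.

Let $e(t)=\mu_n(1,t]-(t-1)$ on $[1,2m]$, extended by constants to $\mathbb R$. Put $r(t)=\int_0^1\chi(e(t+y)-e(t))\,dy$. Applying (C1) at the point $n/t$ and integrating by parts gives, uniformly in $1\le t\le t'\le\min(2t,2m)$,
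$$\mu_n(t,t']=\frac{L(n/t)}{L(n/m)}\{t'-t+t\,o(1)\}.\tag{6}$$

### 3.2 Effect of Roughness on the Estimating Function

Let $\xi_0,\xi_1,\dots$ be independent standard exponentials and $\Gamma_j=\xi_0+\dots+\xi_{j-1}$. In all proofs we may take
$$X_{(n-j+1)}=Q(n/\Gamma_j),\qquad j\le m.$$
This approximation is classical (see Reiss, 1989). Indeed, the law of the $m$ smallest uniform order statistics, multiplied by $n$, has density
$$\frac{n!}{(n-m)!\,n^m}(1-\Gamma_m/n)_+^{\,n-m}e^{\Gamma_m}$$
with respect to the law of $(\Gamma_1,\dots,\Gamma_m)$. By Stirling's formula its logarithm is $o(1)+O_p((\Gamma_m-m)^2/n)=o_p(1)$. So the total variation distance tends to zero.

Put $\eta_j=\xi_j+e(\Gamma_{j+1})-e(\Gamma_j)$ and $\Delta_j=\min(1,|\eta_j-\xi_j|)$. If $G(\Gamma_{j+1})>G(\Gamma_m)$, the mean value theorem gives $Y_j=j\{G(\Gamma_j)-G(\Gamma_{j+1})\}/N_j$, with $N_j$ between $G(\Gamma_{j+1})-G(\Gamma_m)$ and $G(\Gamma_j)-G(\Gamma_m)$. If also $\Gamma_j\ge1$ and $\Gamma_m\le2m$, then for some $\tau_j\in[\Gamma_j,\Gamma_{j+1}]$,
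$$Z_j=\eta_j\zeta_j,\qquad \zeta_j=\frac{(j/\tau_j)^{1+\gamma}}{\kappa_jN_j}.\tag{7}$$

The next lemma is the central step. It is proved in Appendix A.

**Lemma 1.** *Assume (C1). For an integer $1\le J\le m/2$, let $W(t)=w(\max(t,J)/m)$ and $D_{n,J}=\int_0^mWr$. There are non-random numbers $D_n^*$ such that*
$$cD_{n,J}-Cw_J\le D_n^*\le C(D_{n,J}+w_J)$$
*and*
$$\sum_{j\ge1}W(\Gamma_j)\{\psi(\eta_j)-\psi(\xi_j)\}=B\int e\,|W'|-D_n^*+O_p\Big(\sqrt{w_J(D_{n,J}+w_J)}\Big).$$
*Moreover, $E\sum_{j\ge1}W(\Gamma_j)\Delta_j^2\le C(D_{n,J}+w_J)$. The constants do not depend on $J$.*

### 3.3 Consistency

**Theorem 1.** *Assume (C1) and $\beta<1$. Equation (1) has a consistent sequence of roots if and only if $D_n=o(k)$. In that case, minimizing $H$ over any compact subinterval of $(-1/\alpha,\infty)$ with $\gamma$ in its interior gives such a sequence.*

**Proof.** Take $J=1$ and $0<\delta<1-\max(\beta,0)$. By (6) and Potter's bound, $e(mu)/m\to0$ and $|e(mu)|\le Cmu^{1-\delta}$. So $\int e|W'|=o(m)$, by (2) and dominated convergence. Also $D_{n,1}-D_n=O(w_1m^\delta)=o(m)$.

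For fixed $\varepsilon>0$, we have $\zeta_j\to1$ and $W(\Gamma_j)/w_j\to1$ in probability, uniformly over $\varepsilon\le u_j\le1-\varepsilon$. Since $w$ is integrable, the other indices contribute at most an arbitrarily small multiple of $m$, in probability, to $\sum w_j$ and $\sum_{j\ge1}W(\Gamma_j)$ when $\varepsilon$ is small. As $\sum w_j\psi(\xi_j)=o_p(m)$, Lemma 1 gives
$$S(\gamma)=-D_n^*+o_p(m+D_n).$$
By (5), $|S'|\le Cm$ near $\gamma$. A consistent sequence of roots therefore forces $S(\gamma)=o_p(m)$, and hence $D_n=o(m)$.

Conversely, let $D_n=o(m)$. Lemma 1 and (7) give $\sum\min(1,|Z_j-\xi_j|)=o_p(m)$. So for each $g>-1/\alpha$,
$$H(g)/m\to\int_0^1\lambda^\alpha\{\bar q(1)+d(\lambda_g/\lambda)\}\,du$$
in probability. The convergence is uniform on compact subsets of $(-1/\alpha,\infty)$, because $|H'(g)|\le C\sum w_g(u_j)\le Cm$ there. The limit has its only minimum at $\gamma$. The minimizer is therefore consistent, and is an interior point with probability tending to one. $\square$

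### 3.4 Asymptotic Distribution

For $\beta<1$ define
$$I=\int_0^1w\ell,\qquad b=\frac1I\int_0^1w(u)\{h_\rho(1/u)-\kappa(u)\Psi(1/u)\}\,du .$$
For $\beta<1/2$ define
$$v(u)=w(u)+\int_u^1w(s)\{\kappa(s)-1\}\frac{ds}s-\int_0^1w\kappa,\qquad \sigma^2=(K-B^2)\int_0^1w^2+B^2\int_0^1v^2 .$$
Let $Z_j^*=j^{1+\gamma}\int_{\Gamma_j}^{\Gamma_{j+1}}s^{-1-\gamma}ds$. For $\beta>1/2$ and $\beta>1$ respectively, put
$$\Lambda=\sum_{j\ge1}j^{-\beta}\psi(Z_j^*),\qquad \mathcal M(R)=R^\alpha\sum_{j\ge1}j^{-\beta}q(RZ_j^*).$$
We shall see that $\Lambda$ converges almost surely to a non-degenerate, non-normal variable, and that $\mathcal M$ almost surely has a unique minimizer $R^*\in(0,\infty)$.

**Theorem 2.** *Assume (C2), and consider the following limits in distribution.*

*(i) For $\beta<1/2$:*
$$\sqrt k\,(\hat\gamma-\gamma)\to N\Big(A_0b,\ \frac{\sigma^2}{B^2I^2}\Big).$$

*(ii) For $\beta=1/2$:*
$$\sqrt{\frac{k}{\log^3k}}\,(\hat\gamma-\gamma)\to N\Big(0,\ \frac{K+4B^2\gamma(1+\gamma)}{3|\gamma|^{2\alpha}B^2I^2}\Big).$$

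*(iii) For $1/2<\beta<1$:*
$$\frac{k^{1-\beta}}{\log k}\,(\hat\gamma-\gamma)\to\frac{\Lambda}{|\gamma|^\alpha BI}.$$

*(iv) For $\beta=1$:*
$$(\log k)^2(\hat\gamma-\gamma)\to3\Lambda/B.$$

*(v) For $\beta>1$:*
$$(\log k)(\hat\gamma-\gamma)\to-\log R^*.$$

*Statement (v) always holds. In cases (i)–(iv), the stated limit holds if and only if $D_n=o(s_n)$, and the left side is bounded in probability if and only if $D_n=O(s_n)$. Both conditions remain necessary if $\hat\gamma$ is replaced by any sequence of roots.*

For $\beta\le1$ the proof rests on two lemmas, proved in Appendices B and C. Let $I_n=\sum w_j\ell(u_j)$. If $\beta<1$, then $I_n\sim mI$, and we put $t_n=1$. If $\beta=1$, then $I_n\sim|\gamma|^{-\alpha}m(\log m)^3/3$, and we put $t_n=\log m$.

**Lemma 2.** *Assume (C2). For fixed $j$ we have $1/Z_j=O_p(1)$, and $Z_j\to Z_j^*$ in probability if $\gamma<0$. If $\beta\le1$, then*
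$$S(\gamma)=T_n-D_n^*+o_p(s_n+D_n),$$
*where $D_n^*$ is non-random and $cD_n-o(s_n)\le D_n^*\le CD_n+o(s_n)$. In distribution,*

- *$T_n/\sqrt m\to N(BIA_0b,\sigma^2)$ if $\beta<1/2$;*
- *$T_n/s_n\to N(0,K+4B^2\gamma(1+\gamma))$ if $\beta=1/2$;*
- *$T_n/w_1\to\Lambda$ if $1/2<\beta\le1$.*

**Lemma 3.** *Assume (C2), $\beta\le1$ and $D_n=O(s_n)$. Then $t_n(\hat\gamma-\gamma)\to0$ and $S'(\gamma)/I_n\to-B$ in probability.*

**Proof of Theorem 2.** *Cases (i)–(iv).* Each normalizing factor is of exact order $I_n/s_n$, and $t_ns_n/I_n\to0$. By (5), $|S'|\le CI_n$ and $|S''|\le Ct_nI_n$ on $|g-\gamma|\le c/t_n$.

Suppose $D_n=O(s_n)$, and let $\tilde\gamma$ be a sequence of roots with $t_n(\tilde\gamma-\gamma)=o_p(1)$. Taylor's formula and the two lemmas give
$$BI_n(\tilde\gamma-\gamma)=T_n-D_n^*+o_p(s_n).\tag{8}$$
By Lemma 3 this applies to $\hat\gamma$. Both sufficiency statements follow, using $s_n^2\sim|\gamma|^{-2\alpha}m(\log m)^3/3$ in (ii) and $w_1\sim|\gamma|^{-\alpha}m^\beta\log m$ in (iii) and (iv).

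Conversely, suppose that some sequence of roots has $\tilde\gamma-\gamma=O_p(s_n/I_n)$. The bound on $S'$ gives $S(\gamma)=O_p(s_n)$. Lemma 2 then forces $D_n=O(s_n)$, so (8) holds. Along a subsequence on which $D_n^*/s_n$ has a non-zero limit, the limit law is a non-trivial translate of the stated one. No probability law on $\mathbb R$ equals such a translate of itself. So the stated limit forces $D_n^*=o(s_n)$, and hence $D_n=o(s_n)$.

*Case (v).* The function $\mathcal M$ is continuous, tends to zero from below as $R\to0$, and tends to infinity as $R\to\infty$. So it attains a negative minimum.

For uniqueness we use an envelope argument in the spirit of Cox (2020). Condition on $\Gamma_3,\Gamma_4,\dots$. Then $(z_1,z_2)=(Z_1^*,Z_2^*)$ has a density, and the other $Z_j^*$ are fixed. We have
$$\partial\mathcal M/\partial z_j=(1+\alpha)j^{-\beta}R^{1+\alpha}e^{-\alpha Rz_j}\le Cz_j^{-1-\alpha}.$$
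Thus $\min_R\mathcal M$ is locally Lipschitz in $(z_1,z_2)$, and so is differentiable almost everywhere. At a point of differentiability, any two minimizers $R$ and $R'$ give the same partial derivatives. Taking the ratio of the two derivatives gives $(R-R')(z_1-z_2)=0$. Hence $R=R'$ almost surely.

Now write $g=\gamma-t/\log m$. We have $p_j/p_1\le j^{-\beta}$ and $|\log R_j|\le|t|$. For fixed $j$, $p_j/p_1\to j^{-\beta}$, and $R_j\to e^t$ locally uniformly in $t$. By (4) and Lemma 2, $H(g)/p_1\to\mathcal M(e^t)$ in probability, locally uniformly in $t$.

It remains to exclude large $|t|$. For $t\le-T$, we have $R_j\le1$ for all $j$, and $R_j\le e^{-T}+o(1)$ for fixed $j$. So $|H(g)|/p_1\le Ce^{-\alpha T}+o(1)$ uniformly there.

For $t\ge T$, fix $J$ with $|q(0)|\sum_{j>J}j^{-\beta}<q(\infty)/2$. If $T$ is large, then with probability close to one $q(R_jZ_j)\ge q(\infty)/2$ for all $j\le J$ and all $t\ge T$. Since $R_j\le R_1$, this implies $H(g)>0$.

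The minimizing $t$ is therefore bounded in probability, and so converges to $\log R^*$. $\square$

In our notation, the variance obtained by Ghosh (2017) under the exact ERM is $K\int w^2/(BI)^2$. It corresponds to replacing $v$ by $w$. The difference arises because the ERM replaces $\Gamma_j/\Gamma_m$ by $u_j$. These errors are small but strongly dependent, and together they contribute at order $\sqrt k$.

## 4 Illustrations

### 4.1 Distributions for which the Limit Laws Hold

**Corollary 1.** *Assume (C2). The limit laws of Theorem 2 hold under either of the following conditions:*

*(a) $F$ has a positive monotone density on a left neighbourhood of its right end-point;*

*(b) $k^{5/4}A(n/k)=O(1)$.*

*If $\beta<1$ and $kA(n/k)=O(1)$, a consistent sequence of roots exists.*

**Proof.** Since $\sum w_j\le\sqrt m\,s_n$, it suffices for the first assertion to show that $\sup_{[1,m]}r=o(m^{-1/2})$.

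Under (a), let $1\le t\le m+1$. The function $y\mapsto\{Q(n/t)-Q(n/(ty))\}/a(n/t)$ is convex or concave on $[1/2,3/2]$. By (C2) and (B1) below, it lies within $\varepsilon_nm^{-1/2}$ of $-h_\gamma(1/y)-A(n/t)\Psi(1/y)$, where $\varepsilon_n\to0$ does not depend on $t$. The latter function has derivative $1$ at $y=1$ and bounded second derivative.

Difference quotients with steps $\pm\varepsilon_n^{1/2}m^{-1/4}$ show that the one-sided derivatives of the former function at $y=1$ are $1+o(m^{-1/4})$. The density of $\mu_n$ at $t$ is this derivative times $L(n/t)/L(n/m)$. By (B2) it is also $1+o(m^{-1/4})$, as required.

In general, (B3) gives $\sup_{[1,m]}r=o(m^2\bar A_n^2)$. By (B1), this is $o(m^{-1/2})$ under (b). It is $o(1)$ if $kA(n/k)=O(1)$, and then Theorem 1 applies. $\square$

Part (a) covers the Student, Burr, Fréchet, lognormal, Weibull, uniform and reversed Burr families.

For example, take exponential data and $\alpha=1$. With $x=\log(1/u)$, we have $w=x^2/2$ and $v=3x^2/4-x^3/6-1/2$. Hence $I=3/2$, $\int w^2=6$, $\int v^2=13/4$ and $K/B^2=53/27$. The asymptotic variance is $325/81$, whereas the ERM formula gives $424/81$.

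### 4.2 Distributions for which They Fail

The exponents $5/4$ and $1$ in Corollary 1 cannot be lowered.

**Corollary 2.** *Let $\beta<1/2$, $\rho<0$ and $1/2\le\theta<5/4$. There are $F$ and $k$ satisfying (C2), with $|A(n/k)|\asymp k^{-\theta}$, for which no sequence of roots is $\sqrt k$-consistent. If $\theta<1$, they can be chosen so that no sequence of roots is consistent. In both cases $F$ has a positive $C^\infty$ density on the interior of its support.*

**Proof.** Put $\nu=|\rho|/\theta$. Choose $\tau\in[0,1/4)$ with $1+\tau>\theta$, taking $\tau=0$ if $\theta<1$. Define $F$ and $k$ by $Q(1+)=0$ and
$$Q'(t)=t^{\gamma-1}\Big\{1+t^\rho+\tfrac12t^{-\nu\tau}\cos(t^\nu)\Big\},\qquad k=\lfloor n^{\nu/(1+\nu)}\rfloor .$$
Integration by parts shows that the oscillating term contributes $O(t^{\gamma-\nu(1+\tau)})=o(t^{\gamma+\rho})$ to $Q(tx)-Q(t)$. Also $(n/k)^\nu\sim k$. So (C2) holds with $a(t)=t^\gamma(1+t^\rho)$ and $A(t)=\rho t^\rho$, and $|A(n/k)|\asymp k^{-\theta}$.

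For $m/4\le t\le m/2$ and $0\le y\le1$, the density of $\mu_n$ at $t+y$ is
$$1+\tfrac12(n/t)^{-\nu\tau}\{\cos(\varphi_t-f_ty)+o(1)\},\qquad \varphi_t=(n/t)^\nu,\quad f_t=\nu\varphi_t/t .$$
The frequency $f_t$ stays in a compact subset of $(0,\infty)$. By compactness and periodicity, $\int_0^1\{\int_0^y\cos(\varphi_t-f_ts)\,ds\}^2dy\ge c$. Hence $D_n\ge ck^{1-2\tau}$, and Theorems 1 and 2 give the claims. $\square$

## 5 On the Choice of the Tuning Parameters

When $\gamma<0$, the choice of $\alpha$ affects the rate as well as the variance. The rate $\sqrt k$ requires $\alpha<1/(2|\gamma|)$. For uniform data, the values $\alpha=0.3$, $0.5$ and $1$ simulated by Ghosh (2017) give the rates $\sqrt k$, $\sqrt{k/\log^3k}$ and $(\log k)^2$. His recommended value $\alpha=0.3$ is in the regular regime exactly when $\gamma>-5/3$.

The choice of $k$ controls two sources of bias. In the regular regime, (8) shows that the usual bias $bA(n/k)$ is accompanied by a shift $-D_n^*/(BI_n)$. When $D_n\asymp\sqrt k$, this shift is as large as the standard error and is always negative. Roughness thus makes the tail look lighter than it is.

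## 6 Conclusion

We have found the limit law of the MDPDE for every $\alpha>0$ and every real $\gamma$, and the exact condition under which it holds in the second order framework. The extension anticipated by Ghosh (2017) holds for eventually monotone densities when $\alpha\gamma>-1/2$, with a corrected variance. It fails under the second order condition alone. The results concern independent, identically distributed data and fixed $\alpha$. They do not cover his three-parameter bias-corrected estimator.

## Appendix A: Proof of Lemma 1

We first prove a deterministic inequality. Let $e$ be any bounded right-continuous function that vanishes on $(-\infty,1]$ and has $t+e(t)$ non-decreasing. Define $r$ as in Section 3.1, put $\eta(t,y)=y+e(t+y)-e(t)$, and let
$$\bar\psi(t)=E\psi(\eta(t,\xi)),\qquad \tilde r(t)=E\min\{1,(\eta(t,\xi)-\xi)^2\}.$$

**Lemma 4.** *With constants depending only on $\alpha$, for every $T>0$,*
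$$c\int_0^{(T-1)_+}r-C\ \le\ Be(T)-\int_0^T\bar\psi\ \le\ C\int_0^Tr+C,\qquad \int_0^T\tilde r\le C\int_0^Tr+C .$$

**Proof.** *Lower bound.* The function $\psi$ is not concave, so Jensen's inequality is not available. We construct instead a storage function, in the sense of Willems (1972).

Mollifying $e$ from the right and using bounded convergence, we may assume that $e$ is smooth. Put $f=1+e'\ge0$, $\bar\alpha=1+\alpha$, and
$$x(t)=E\exp\{-\alpha\eta(t,\xi)\}-\frac1{\bar\alpha},\qquad z(t)=E\big[\eta(t,\xi)\exp\{-\alpha\eta(t,\xi)\}\big]-\frac1{\bar\alpha^2}.$$
Both functions are bounded, and $\bar\psi=z-x$. Writing the expectations as integrals over $t+y\in(t,\infty)$ and differentiating gives
$$x'=(1+\alpha f)x+\frac\alpha{\bar\alpha}e',\qquad z'=(1+\alpha f)z-fx-\frac{e'}{\bar\alpha^2}.\tag{A1}$$
Let $M=(\bar\alpha^2-\alpha)/(\alpha\bar\alpha)$ and
$$\Phi=-\frac{\alpha}{\bar\alpha^2}x+\frac z{\bar\alpha}+\frac M2x^2+\frac{\alpha\bar\alpha}2z^2 .$$
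Substituting (A1) and collecting terms gives the identity
$$Be'-\bar\psi+\Phi'=Mx^2+\alpha\bar\alpha z^2+f\Big\{\bar\alpha\Big(\alpha z-\frac x2\Big)^2+\Big(\alpha M-\frac{\bar\alpha}4\Big)x^2\Big\}.$$
Here $M>1$, and $\alpha M\ge3\bar\alpha/4$ because $\bar\alpha^2\ge4\alpha$. As $\Phi$ is bounded,
$$Be(T)-\int_0^T\bar\psi\ge\frac12\int_0^T(1+f)x^2-C.\tag{A2}$$

Let $\mathcal E(t)=\int_t^{t+1}(1+f)x^2$ and $N(t)=\int_t^{t+1}(1+f)$. Integrating the first equation of (A1) and using the Cauchy–Schwarz inequality gives, for $0\le y\le1$,
$$|e(t+y)-e(t)|\le C\Big\{|x(t)|+|x(t+y)|+\sqrt{N(t)\mathcal E(t)}\Big\}.$$
Fix a large constant $N_0$. If $N(t)\le N_0$, squaring and integrating over $y$ gives $r(t)\le C\{x(t)^2+\mathcal E(t)\}$. If $N(t)>N_0$, the case $y=1$ gives $N(t)-2\le C\{2+\sqrt{N(t)\mathcal E(t)}\}$, so that $r(t)\le N(t)\le C\mathcal E(t)$. Integrating over $[0,T-1]$ and using (A2) proves the lower bound.

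*Upper bounds.* Let $e_T(t)=e(\min(t,T))$, and define $\bar\psi_T$ and $r_T$ from $e_T$. Then $\bar\psi_T=0$ on $[T,\infty)$, $|\bar\psi_T(t)|\le C\exp(t)$ for $t<0$, and $|\bar\psi_T(t)-\bar\psi(t)|\le C\exp(t-T)$ on $[0,T]$. For $y\ge0$ and $y+s\ge0$,
$$|\psi(y+s)-\psi(y)-s\psi'(y)|\le C\chi(s),\qquad \int_{\mathbb R}\{e_T(t+y)-e_T(t)\}\,dt=y\,e(T).$$
Put $\Omega(y)=\int_{\mathbb R}\chi(e_T(t+y)-e_T(t))\,dt$. Since $E\psi(\xi)=0$ and $E\{\xi\psi'(\xi)\}=B$, we obtain
$$\Big|Be(T)-\int_0^T\bar\psi\Big|+\int_0^T\tilde r\le C+C\,E\Omega(\xi).$$
For an integer $i\ge1$ we have $\chi(s_1+\dots+s_i)\le i^2\{\chi(s_1)+\dots+\chi(s_i)\}$, so $\Omega(y)\le i^3\Omega(y/i)$. Taking $i=\lceil y\rceil$ gives $E\Omega(\xi)\le C\int_0^1\Omega=C\int_{\mathbb R}r_T$. Finally, $r_T$ vanishes outside $[0,T]$, equals $r$ on $[0,T-1]$, and is at most $r+2$ on $[T-1,T]$. $\square$

To prove Lemma 1, set $D_n^*=B\int e|W'|-\int_0^\infty W\bar\psi$. Integrate Lemma 4 against the measure $|W'(T)|\,dT$, which has total mass $w_J$. This gives
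$$c\int_0^\infty W(t+1)r(t)\,dt-Cw_J\le D_n^*\le C(D_{n,J}+w_J),\qquad \int_0^\infty W\tilde r\le C(D_{n,J}+w_J).$$
By (2), $W(t+1)\ge cW(t)$ for $t\le m-2$. By (2) and (6), $\int_{m-2}^mWr=O(m^{-\alpha})$. The bounds on $D_n^*$ follow.

Now let $f(t,y)$ be bounded and vanish for large $t$, and put $\bar f(t)=Ef(t,\xi)$. The sum $\sum_{j\ge1}f(\Gamma_j,\xi_j)$ splits into the martingale sum $\sum_{j\ge1}\{f(\Gamma_j,\xi_j)-\bar f(\Gamma_j)\}$ and the Poisson sum $\sum_{j\ge1}\bar f(\Gamma_j)$. So it has mean $\int_0^\infty\bar f$ and variance at most $4\int_0^\infty Ef(t,\xi)^2dt$.

Apply this to $f=W(t)\{\psi(\eta(t,y))-\psi(y)\}$, for which the variance is at most $Cw_J\int W\tilde r$, and to $f=W(t)\min\{1,(\eta(t,y)-y)^2\}$. This gives the two remaining assertions. $\square$

## Appendix B: Proof of Lemma 2

**Step 1: deterministic estimates.** Put $\bar A_n=\sup_{s\ge n/(2m)}|A(s)|$. For any $\theta>0$,
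$$A(n/k)=O(k^{-\theta})\quad\text{implies}\quad\bar A_n=O(k^{-\theta}).\tag{B1}$$
To see this, let $s\ge n/k_n$, and take the largest $n'\ge n$ with $n'/k_{n'}\le s$. Since $k$ is non-decreasing, $s\le2n'/k_{n'}$, and regular variation gives $|A(s)|\le Ck_{n'}^{-\theta}\le Ck_n^{-\theta}$. Regular variation also covers $n/(2m)\le s\le n/k_n$. In particular, $\bar A_n=O(m^{-1/2})$.

Computing $Q(2tx)-Q(tx)$ from (C2) at $t$ and at $tx$ gives $L(tx)/L(t)=1+O(A(t))$, uniformly for $1/2\le x\le2$. Multiplying such relations gives
$$L(n/t)/L(n/m)=1+O\big(\bar A_n\log(4m/t)\big),\qquad1\le t\le2m.\tag{B2}$$
Under (C2), the expression in braces in (6) becomes $\int_t^{t'}\{1+A(n/t)h_\rho(t/s)\}\,ds+t\,o(\bar A_n)$. So, in the same range as (6),
$$|e(t')-e(t)|\le\bar A_n\{C(t'-t)\log(4m/t)+t\,o(1)\}.\tag{B3}$$
For $0<u\le2$ it follows that
$$|e(mu)|\le C\sqrt m\,u\log(4/u),\qquad \frac{e(mu)}{\sqrt m}\to A_0\int_0^uh_\rho(1/s)\,ds.\tag{B4}$$
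The bound comes from summing (B3) over dyadic intervals. For the limit, compute $\mu_n(m\varepsilon,mu]$ by parts from (C2) at $n/m$, and let $\varepsilon\to0$.

On the event $m/2\le\Gamma_m\le2m$, and for $1\le t\le\Gamma_m$, write
$$G(t)-G(\Gamma_m)=h_\gamma(m/t)-h_\gamma(m/\Gamma_m)+\omega(t),\qquad \omega(t)=m^\gamma\int_{(t,\Gamma_m]}s^{-1-\gamma}de(s).$$
Integration by parts and (B4) give
$$|\omega(t)|\le Cm^{-1/2}\log(4m/t)\{1+|h_\gamma(m/t)|\}.\tag{B5}$$
By (C2), $\sqrt m\,\omega(mu)\to A_0\Psi(1/u)$ in probability, locally uniformly in $u\in(0,1)$.

**Step 2: fixed indices.** By (C1) and (B2), $G(t)-G(1)=m^\gamma\{h_\gamma(1/t)+o(1)\}$ locally uniformly in $t>0$. Together with (B5) at $t=1$, this gives $G(t)-G(\Gamma_m)=h_\gamma(m/t)\{1+o_p(1)\}$ locally uniformly. So for fixed $j$,
$$Z_j=\{Z_j^*+o_p(1)\}/(\kappa_jN_j).$$
Here $\kappa_jN_j=O_p(1)$, and $\kappa_jN_j\to1$ in probability if $\gamma<0$. This proves the first assertion of the lemma.

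From now on $\beta\le1$. Let $J=J_n\to\infty$ so slowly that the finitely many quantities, here and in Appendix C, that are negligible for every fixed $J$ remain negligible. A diagonal argument gives such a sequence. Since $w$ decreases,
$$w_J\le s_n/\sqrt J,\qquad \sum_{j>J}w_j/j\le s_n/\sqrt J.$$
By (B4), $D_{n,J}=D_n+o(s_n)$ and $\sum_{j\le J}\Delta_j=o_p(1)$. We use Lemma 1 with this $J$, which gives the stated bounds on $D_n^*$.

**Step 3: expansion.** Let $\mathcal J=\{j:J<j\le m-m^{3/4}\}$. By (2), the indices $j>m-m^{3/4}$ contribute $O_p(m^{1/2-\alpha/4})=o_p(s_n)$ to both $\sum w_j$ and $\sum_{j\ge1}W(\Gamma_j)$. Put
$$V_j=\frac{\Gamma_j}j-1,\qquad \delta_j=\frac{|V_j|+|V_m|+\sqrt{(1+\xi_j)/j}}{1-u_j}.$$
Then $\max_{\mathcal J}\delta_j=o_p(1)$. For $j\le m/2$ this follows from the strong law. For $j>m/2$ it follows from Kolmogorov's inequality and $\max_{j\le m}\xi_j=O_p(\log m)$.

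The following estimates hold uniformly over $\mathcal J$, with probability tending to one. By (2), $|W(\Gamma_j)-w_j|\le Cw_j\delta_j$. Taylor expansion of $h_\gamma$, with $\kappa(u)u^{-\gamma}=\kappa(u)+\gamma$, gives for $t\in\{\Gamma_j,\Gamma_{j+1}\}$
$$\kappa_j\{G(t)-G(\Gamma_m)\}=1-(\kappa_j+\gamma)V_j+\kappa_jV_m+\kappa_j\omega(t)+O(\delta_j^2).$$
By (B5), $\kappa_j|\omega(t)|\le Cm^{-1/2}\log(4/u_j)/(1-u_j)\le C\delta_j$. So (7) applies, and for some $\omega_j$ between $\omega(\Gamma_j)$ and $\omega(\Gamma_{j+1})$,
$$\log\zeta_j=l_j-\kappa_j\omega_j+O(\delta_j^2)=O(\delta_j),\qquad l_j=(\kappa_j-1)V_j-\kappa_jV_m.\tag{B6}$$
The function $t\mapsto\psi(\exp t)$ has bounded second derivative, and $\phi$ is bounded and Lipschitz. Hence
$$\psi(Z_j)=\psi(\eta_j)+\phi(\xi_j)(l_j-\kappa_j\omega_j)+O(\delta_j^2+\delta_j\Delta_j).$$

Since $E\delta_j^2\le Cj^{-1}(1-u_j)^{-2}$, (2) gives
$$E\sum_{\mathcal J}w_j\delta_j^2\le C\sum_{j>J}\frac{w_j}j+\frac Cm\sum(1-u_j)^{\alpha-1}=o(s_n).$$
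Lemma 1 gives
$$\sum_{\mathcal J}w_j\Delta_j^2=O_p(s_n+D_n).\tag{B7}$$
By the Cauchy–Schwarz inequality, $\sum_{\mathcal J}w_j\delta_j\Delta_j=o_p(s_n+D_n)$. This bounds the Taylor remainder. It also bounds the error in replacing $w_j$ by $W(\Gamma_j)$ in $\sum_{\mathcal J}w_j\{\psi(\eta_j)-\psi(\xi_j)\}$.

Next, $\sum_{\mathcal J}w_j\{\phi(\xi_j)-B\}l_j=o_p(s_n)$. Indeed, the part containing $V_j$ is a martingale sum with variance at most $C\sum_{j>J}(1+w_j)^2/j=o(s_n^2)$, and the other part is $V_m\,O_p(s_n)$.

Lemma 1 now gives the asserted expansion, with
$$T_n=\sum_{j\le J}w_j\psi(Z_j)+U_n+\mathcal B_n,$$
$$U_n=\sum_{\mathcal J}w_j\{\psi(\xi_j)+Bl_j\},\qquad \mathcal B_n=B\int e|W'|-\sum_{\mathcal J}w_j\phi(\xi_j)\kappa_j\omega_j .$$

**Step 4: the bias.** By (2), (B4) and (B5), both terms of $\mathcal B_n/\sqrt m$ are integrals or Riemann sums dominated by $C\{1+w(u)\}\log(4/u)$. For $\beta<1$, dominated convergence, Fubini's theorem and the law of large numbers give $\mathcal B_n/\sqrt m\to BIA_0b$ in probability. For $\beta=1$, the same bound gives $\mathcal B_n=O_p(\sqrt m\log^3m)$. Thus $\mathcal B_n=o_p(s_n)$ whenever $\beta\ge1/2$.

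**Step 5: the random part.** Let $\tilde w_i=w_i$ on $\mathcal J$ and $\tilde w_i=0$ elsewhere. Since $V_j=j^{-1}\sum_{i=0}^{j-1}(\xi_i-1)$,
$$U_n=\sum_{i=0}^{m-1}\Big[\tilde w_i\{\psi(\xi_i)-B(\xi_i-1)\}+B(\tilde w_i+c_i)(\xi_i-1)\Big],$$
$$c_i=\sum_{j\in\mathcal J,\,j>i}\frac{w_j(\kappa_j-1)}j-\frac1m\sum_{\mathcal J}w_j\kappa_j .$$
The summands are independent, and the two variables in each are uncorrelated. So
$$\operatorname{Var}U_n=(K-B^2)\sum_{i=0}^{m-1}\tilde w_i^2+B^2\sum_{i=0}^{m-1}(\tilde w_i+c_i)^2 .$$
All coefficients are $O(s_n/\sqrt J)$, so Lindeberg's condition holds for $U_n/s_n$. For $\beta\le1/2$, the sum over $j\le J$ in $T_n$ is $o(s_n)$.

If $\beta<1/2$, then $\tilde w_i+c_i\to v(u)$ as $i/m\to u\in(0,1)$. Also $\tilde w_i+|c_i|\le C\{(i+1)/m\}^{-\beta'}$ for some $\beta'\in(0,1/2)$. Hence $\operatorname{Var}U_n/m\to\sigma^2$.

If $\beta=1/2$, then (3) gives $c_i=\{2(|\gamma|-1)+o(1)\}w_i$ uniformly for $J<i\le m/\log m$. For all $i$ we have $|c_i|\le C(1+w_{\max(i,J)})$, so the other indices contribute $o(s_n^2)$. Hence
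$$\operatorname{Var}U_n/s_n^2\to K-B^2+B^2(1+2\gamma)^2=K+4B^2\gamma(1+\gamma).$$

If $1/2<\beta\le1$, then $\tilde w_i+|c_i|\le Cw_1\max(i,J)^{-\beta}+C\log^2m$, so $U_n=o_p(w_1)$. By Step 2, $T_n/w_1=\sum_{j\le J}j^{-\beta}\psi(Z_j^*)+o_p(1)$.

It remains to examine this series. We have
$$|\psi(Z_j^*)-\psi(\xi_j)|\le C\min\big(1,|\Gamma_j/j-1|+|\Gamma_{j+1}/j-1|\big).$$
By Bernstein's inequality the right side has sub-Gaussian norm $O(j^{-1/2})$. The variables $\psi(\xi_j)$ are independent, bounded and centred. So the series converges almost surely, and its remainder after $N$ terms has sub-Gaussian norm $O(N^{1/2-\beta})$.

Each partial sum is bounded, so $E\exp(t\Lambda^2)<\infty$ for every $t>0$. Moreover $\Lambda$ is non-degenerate: given $\Gamma_2,\Gamma_3,\dots$, only its first term varies, and that term is not constant. Hence $\Lambda$ is not normal. $\square$

## Appendix C: Proof of Lemma 3

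Keep $J$ and $\mathcal J$ as above. Put $P_i=\sum_{j\le i}p_j$, $P=P_{k-1}$ and $\Delta_j^*=\min(1,|Z_j-\xi_j|)$. The $p_j$ decrease, and $p_1=o(P)$ because $\beta\le1$.

**Step 1: comparison with exponential variables.** We claim that
$$\max_{J<i<k}\frac1{P_i}\sum_{J<j\le i}p_j\Delta_j^*=o_p(1).\tag{C3}$$
The indices beyond $\mathcal J$ contribute $O(m^{-1/4})$. On $\mathcal J$, (7) and (B6) give $\Delta_j^*\le2\Delta_j+o_p(1)\xi_j$ uniformly. By summation by parts and the strong law, $\max_iP_i^{-1}\sum_{j\le i}p_j\xi_j=O_p(1)$. By the Cauchy–Schwarz inequality, it therefore suffices to treat $P_i^{-1}\sum_{j\in\mathcal J,\,j\le i}p_j\Delta_j^2$.

For fixed $M$, (B3) gives $\max_{J<j\le M\sqrt m}\Delta_j=o_p(1)$. For $i>M\sqrt m$ and fixed $u\in(0,1)$, (B7) and $w_j=p_j\ell(u_j)$ give
$$\frac1{P_i}\sum_{j\in\mathcal J,\,j\le i}p_j\Delta_j^2\le\frac{O_p(s_n)}{\ell(u)P_i}+\frac1{P_i}\sum_{um<j\le i}p_j .$$
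If $\beta<1$, then $s_n/P_i\le C/M$ for large $n$, and the last term is at most $1-u+o(1)$. Let $M\to\infty$ and then $u\to1$. If $\beta=1$, then $P_i\ge cm\log m\ge cs_n$, and the last term is $O(1/\log m)$. Let $u\to0$, so that $\ell(u)\to\infty$. This proves (C3).

**Step 2: a uniform law of large numbers.** Fix $R\in[0,\infty]$, reading $q(\infty\cdot z)$ as $q(\infty)$. Since $p_j/P_j\le1/j$, the Hájek–Rényi inequality gives
$$\Pr\Big(\max_{i>J}P_i^{-1}\Big|\sum_{J<j\le i}p_j\{q(R\xi_j)-\bar q(R)\}\Big|>\varepsilon\Big)\le\frac C{\varepsilon^2}\sum_{j>J}\frac1{j^2}\to0 .$$
By (C3), the maximum remains $o_p(1)$ with $Z_j$ in place of $\xi_j$.

Choose a finite grid in $[0,\infty]$ on whose cells $\bar q$ increases by at most $\varepsilon$. For each $g$ the sequence $R_j(g)$ is monotone, so the indices for which it lies in a given cell form an interval. As $q$ is increasing, $q(R_jZ_j)$ lies between its values at the end-points of that cell. Since $\varepsilon$ is arbitrary,
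$$\sup_{g\in\mathbb R}\max_{i>J}P_i^{-1}\Big|\sum_{J<j\le i}p_j\{q(R_jZ_j)-\bar q(R_j)\}\Big|=o_p(1).$$

Now sum by parts against $R_j^\alpha$. This bounds $|\sum_{j>J}p_jR_j^\alpha\{q(R_jZ_j)-\bar q(R_j)\}|$ by $o_p(1)\sum p_jR_j^\alpha$ if $g<\gamma$, and by $o_p(P)$ if $g\ge\gamma$. For $j\le J$, use
$$R^\alpha|q(Rz)-\bar q(R)|\le\varepsilon R^\alpha+C_\varepsilon+Cz^{-\alpha},$$
together with $1/Z_j=O_p(1)$ and $p_1=o(P)$. Since $R^\alpha\le C\{1+d(R)\}$, we obtain, uniformly in $g\in\mathbb R$,
$$H(g)-H(\gamma)=\sum p_jd(R_j)+o_p(1)\Big\{P+\sum p_jd(R_j)\Big\}.$$

**Step 3: location of the minimizer.** As $H(\hat\gamma)\le H(\gamma)$, it follows that $\sum p_jd(R_j(\hat\gamma))=o_p(P)$. Consider the indices $j\le m/2$ if $\beta<1$, and $j\le\sqrt m$ if $\beta=1$. They carry a fixed positive fraction of $P$. For these indices, $\ell_s(u_j)\ge ct_n$ for all $s$ near $\gamma$.

By (4), $t_n|g-\gamma|\ge\varepsilon$ therefore implies $d(R_j(g))\ge c_\varepsilon>0$ for all of them. Hence $t_n(\hat\gamma-\gamma)=o_p(1)$.

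**Step 4: the derivative.** We have
$$S'(\gamma)=\sum\big\{\partial_gw_g(u_j)\big|_{g=\gamma}\,\psi(Z_j)-w_j\ell(u_j)\phi(Z_j)\big\}.$$
Both coefficients are $O(p_jx_j^2)$. Also $\sum p_jx_j^2=O(I_n)$ and $\max_jp_jx_j^2=o(I_n)$.

Replacing $Z_j$ by $\xi_j$ costs at most $C\sum p_jx_j^2\Delta_j^*$, which is $o_p(I_n)$ by (C3). For $\beta<1$, one first discards the indices $j\le\varepsilon m$, using integrability. For $\beta=1$, one discards $j\le J$ and uses $x_j\le\log m$ and $P\asymp m\log m$. After the replacement, the sum has mean $-BI_n$ and variance $o(I_n^2)$. $\square$
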